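# Shamanskii-Like Schemes of Arbitrary Order for Nonlinear Equations at Regular Singular Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations in a Banach space at a regular singular root of known order $k$, with the initial iterate in a small cone about a regular null direction. Kelley's scheme uses one derivative evaluation and two function evaluations per step. It gives q-orders below $(1+\sqrt5)/2$ if $k=1$, and below $\sqrt2$ if $k>1$. We obtain q-quadratic convergence with the same number of evaluations, for every $k$ and a null space of any dimension. More generally, for sufficiently smooth maps and in exact arithmetic, every integer q-order $p\ge2$ is attained with one derivative evaluation and at most $2p+O(\log p)$ function evaluations per step, uniformly in $k$. In infinite dimensions, a deterministic method with one derivative evaluation per step needs at least $p-2$ function evaluations in the worst case.

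## 1. Introduction

Let $F$ be a smooth map of a real Banach space $E$ into itself, and let $F(x^*)=0$. A sequence $x_n\to x^*$ has q-order $p$ if $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^p)$. When $F'(x^*)$ is invertible, one derivative per step is enough for any order. The method of Shamanskii [17], a Newton step followed by $m-1$ chord steps, has q-order $m+1$. Brent [1] showed how to choose $m$ when derivatives are expensive.

At the singular roots considered here, both Newton's method and the Shamanskii method converge only linearly [4], [8]. For a scalar root of multiplicity $k+1$, Schröder's remedy [16] is to multiply the Newton step by $k+1$. In several variables that step may land on or near the set where $F'$ is singular, and so it cannot simply be repeated. We show that an order proportional to $m$ can nevertheless be recovered.

Let $\hat F=F'(x^*)$ have null space $N$ and closed range $X$, with $E=N\oplus X$. Let $P_N$ and $P_X$ be the associated projections. We use the regularity assumption of [8], but allow $N$ to have infinite dimension.

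**(R)** For some integer $k\ge1$ we have $P_NF^{(j)}(x^*)=0$ for $1\le j\le k$, and there is a unit vector $\phi_0\in N$ for which $P_NF^{(k+1)}(x^*)(\phi_0^k,\cdot)$ is an invertible operator on $N$.

As in [8], the order $k$ is an input to the algorithms. Initial iterates are taken from the cone
$$W(\epsilon)=\{x^*+t(\phi_0+e):\ 0<t\le\epsilon,\ \|e\|\le\epsilon\}.$$
Since $-\phi_0$ also satisfies (R), this covers the double cones of [8]. Each scheme begins with a Newton step,
$$s=-F'(x_{-1})^{-1}F(x_{-1}),\qquad x_0=x_{-1}+s. \tag{1.1}$$
We write $J_n=F'(x_n)$. The result to be improved is the following.

**Theorem 1.1** (Kelley [8, Theorem 1.4]). *Assume (R), $\dim N<\infty$, and $F\in C^{k+3}$. Let $C\ne0$. Let $0<\alpha<(\sqrt5-1)/2$ if $k=1$, and $0<\alpha<\sqrt2-1$ if $k>1$. For $\epsilon$ small and $x_{-1}\in W(\epsilon)$, the iteration*
$$y_{n+1}=x_n-J_n^{-1}F(x_n),\qquad s_n=-J_n^{-1}F(y_{n+1}),$$
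$$x_{n+1}=y_{n+1}+\Big(\frac{(k+1)^{k+1}}{k^k}-C\|s_n\|^\alpha\Big)s_n$$
*converges to $x^*$ with q-order $1+\alpha$.*

Kelley and Suresh [9] had obtained every order below 2 with two derivative evaluations per step. Other accelerations use variable step lengths or extrapolation [5], [6], or Anderson's method [3]. For $k=\dim N=1$, Mannel [13] enlarged the domain of convergence in Theorem 1.1 by a further preliminary step, without changing the order.

Bordering [6], [18], deflation [12], and the two-step method of Lee, Li and Zhi [11] converge quadratically. They use the rank of $\hat F$ and derivatives beyond the first. Karapetyants, Kolmogorov and Zapata [7] recently obtained r-superlinear convergence from first derivatives for analytic systems of corank one, with several Jacobians per step. Some of these methods apply to singularities outside (R), which we do not treat. Under (R) alone, we know of no earlier scheme that reaches order 2 with one derivative evaluation and a dimension-independent number of function evaluations per step.

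Our schemes use the step (1.1) to fix a scale, a direction, and a residual:
$$t_0=k\|s\|,\qquad \phi=-s/\|s\|,\qquad b=t_0^{-k-1}F(x_0). \tag{1.2}$$
Given the desired order $p$ and a constant $C$, set
$$t_{n+1}=Ct_n^p,\qquad S_n(v)=v-J_n^{-1}\big(F(v)-t_{n+1}^{k+1}b\big). \tag{1.3}$$
Thus $S_n$ is a chord step for an equation with a small nonzero right side. The aim is to keep $x_n$ close to $x^*+t_n\phi$. The starting conditions are
$$x_{-1}\in W(\epsilon),\qquad C\ge1/\epsilon,\qquad Ct_0^{p-1}\le\epsilon. \tag{1.4}$$
Any fixed $C\ge1/\epsilon$ is allowed once $x_{-1}$ is near enough to $x^*$. So is $C=t_0^{-1/2}$, which requires no knowledge of $\epsilon$.

**Theorem 1.2.** *Assume (R) and $F\in C^{k+2}$. Let $p=2$ and $y_0=x_0$, and for $n\ge0$ set*
$$\begin{aligned}
w_n&=x_n+(k+1)\big(y_n-x_n-J_n^{-1}F(y_n)\big),\\
y_{n+1}&=S_n(w_n+t_{n+1}\phi),\\
x_{n+1}&=S_n(y_{n+1}).
\end{aligned}\tag{1.5}$$
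*There is $\epsilon>0$ such that, under (1.4), the iterates are defined, converge to $x^*$, and satisfy*
$$\|x_{n+1}-x^*\|\le2C\|x_n-x^*\|^2,\qquad n\ge0.$$

The value $F(y_{n+1})$ is used twice, first with $J_n$ and then with $J_{n+1}$. The value $F(x_n)$ is not needed for $n\ge1$. Hence a step takes one derivative evaluation, one factorization, and two function evaluations, as in Theorem 1.1. There are three solves with the factored derivative instead of two.

The idea is as follows. Schröder's step from a point at distance $t$ from $x^*$ has error $O(t^2)$, provided that the $X$-component of the error at that point is already $O(t^2)$. We therefore spend both function evaluations on reducing that component before the next derivative is formed.

With more function evaluations, any order can be reached.

**Theorem 1.3.** *Let $p\ge2$ be an integer, and assume (R) and $F\in C^{k+p+1}$. Put $\ell=p$ if $k=1$, and $\ell=1$ if $k\ge2$. Let*
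$$x_{n+1}=S_n^{\ell}(w_n+t_{n+1}\phi), \tag{1.6}$$
*where $S_n^\ell$ denotes $\ell$ applications of $S_n$, and $w_n$ is defined by (2.14) for $k=1$ and by (2.15) for $k\ge2$. There is $\epsilon>0$ such that, under (1.4), the iterates are defined, converge to $x^*$, and satisfy*
$$\|x_{n+1}-x^*\|\le2C\|x_n-x^*\|^p,\qquad n\ge0.$$
*A step uses one evaluation of $F'$ and $m$ evaluations of $F$. If $k=1$, then $m=2p-1$. If $k\ge2$, then*
$$m\le\min\Big\{2p+4\nu,\ \frac{k}{k-1}(p-1)+(k+1)\nu+2\Big\},\qquad \nu=\lceil\log_k(p(p-1))\rceil. \tag{1.7}$$
*The only operators to be factored are $J_n$ and, if $k\ge2$, $J_n+t_nI$.*

Neither scheme needs $N$, $X$, or their dimensions. The next result shows that the linear growth of $m$ with $p$ cannot be avoided, even by methods with unlimited memory.

**Theorem 1.4.** *Let $E=\mathbb R\times\ell^2$, let $k,m,n_0$ be positive integers, and let $0<\epsilon\le1/2$. Consider a deterministic method that learns about $F$ only by evaluating $F$ and $F'$ at points of its choice. Suppose that it makes at most $n_0$ evaluations before producing $x_0$, and one evaluation of $F'$ and at most $m$ of $F$ between $x_n$ and $x_{n+1}$. Then there are a polynomial map $F$ satisfying (R) with order $k$, a point $x_{-1}\in W(\epsilon)$, and $c>0$, such that*
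$$\|x_n-x^*\|\ge c^{(m+2)^n},\qquad n\ge0.$$
*The projections, the inverses of $\hat F|_X$ and of the operator in (R), and the derivatives of $F$ on the unit ball about $x^*$ have bounds depending only on $k$.*

On these problems, q-order $p$ is impossible unless $m\ge p-2$.

Several ingredients come from earlier work.

- Stopping deliberately short of the root, and reducing the $X$-component before an extrapolated step, are ideas of [9] and [8].
- King [10] and Werner [20] evaluate $F$ and $F'$ at different points to raise the order at nonsingular roots.
- Expanding a solution path in a fractional power of the residual is the power series method of Morgan, Sommese and Wampler [14].
- Stoer, Wechs and Mizuno [19] use high-order path expansions with one factorization for degenerate linear complementarity problems, where the nonlinearity is known explicitly.

Here the higher derivatives and the range $X$ are unknown, and the work lies in compensating for this with few values of $F$.

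Section 2 contains the proofs of Theorems 1.2 and 1.3. Section 3 gives examples, one of which proves Theorem 1.4, and compares efficiencies.

## 2. Analysis of the Steps

We take $x^*=0$ and work in a ball on which the assumed derivatives of $F$ are bounded. Constants in $O$-terms depend only on $k$, $p$, this ball and these bounds, and the norms of the projections and inverses in the hypotheses. In particular, they do not depend on $n$, $C$, or the small parameters $\delta$ and $\epsilon$.

Let $H(v)=P_NF^{(k+1)}(0)v^{k+1}/(k+1)!$. By (R) and Taylor's theorem,
$$\begin{gathered}
P_NF(v)=H(v)+O(\|v\|^{k+2}),\qquad P_NF'(v)=H'(v)+O(\|v\|^{k+1}),\\
P_NF^{(i)}(v)=O(\|v\|^{k+1-i}),\qquad 0\le i\le k+1.
\end{gathered}\tag{2.1}$$
The operator $L=\hat F+H'(\phi_0)$ is block triangular on $X\oplus N$ with invertible diagonal blocks, and so is invertible.

Call a pair $(x,t)$ *admissible* if $0<t\le\hat\eta$ and $\|x-t\phi_0\|\le\hat\eta t$. Here $\hat\eta\le1/2$ is a sufficiently small constant. For such a pair we write $J=F'(x)$. The first lemma collects estimates of a standard kind; compare [4], [5].

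**Lemma 2.1.** *If $(x,t)$ is admissible, then $J$ is invertible and*
$$J^{-1}f=O(\|f\|+t^{-k}\|P_Nf\|),\qquad f\in E, \tag{2.2}$$
$$J^{-1}F^{(i)}(v)=O(t^{1-i}),\qquad \|v\|\le2t, \tag{2.3}$$
$$x-(k+1)J^{-1}F(x)=O(\|F(x)\|+t^2). \tag{2.4}$$
*In (2.3), $i$ ranges from $0$ to the assumed order of differentiability.*

*Proof.* By (2.1),
$$(P_X+t^{-k}P_N)J=\hat F+H'(x/t)+O(t)=L+O(\hat\eta).$$
For small $\hat\eta$ this operator has a uniformly bounded inverse, which gives (2.2). Estimate (2.3) follows from (2.1) and (2.2); for $i>k+1$ we use $t^{-k}\le t^{1-i}$.

For (2.4), let $f=Jx-(k+1)F(x)$. Then $f=-kF(x)+O(t^2)$. Euler's identity $H'(x)x=(k+1)H(x)$ gives $P_Nf=O(t^{k+2})$. Now apply (2.2). ∎

**Lemma 2.2.** *There is a constant $B$ with the following property. Given $\delta>0$, if $\epsilon$ is small enough and $x_{-1}\in W(\epsilon)$, then*
$$0<t_0\le\delta,\qquad \|\phi-\phi_0\|\le\delta/2,\qquad \|x_0-t_0\phi_0\|\le\delta t_0, \tag{2.5}$$
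*and, for $0<r\le t_0$,*
$$\|P_Nb-H(\phi_0)\|\le\delta,\qquad \|r^{k+1}b\|\le Br^2. \tag{2.6}$$

*Proof.* Write $x_{-1}=t(\phi_0+e)$ with $t,\|e\|\le\epsilon$. Then $F(x_{-1})=O(\epsilon t)$, so (2.4) gives $(k+1)s=-t(\phi_0+O(\epsilon))$. Hence
$$t_0=\frac{kt}{k+1}(1+O(\epsilon)),\qquad \phi=\phi_0+O(\epsilon),\qquad x_0=t_0(\phi_0+O(\epsilon)).$$
This proves (2.5) and, by (2.1), the first part of (2.6). Since $s$ is a Newton step, $F(x_0)=O(\|s\|^2)$. Thus $\|F(x_0)\|\le Bt_0^2$ for a constant $B$, and $\|r^{k+1}b\|\le Br^2(r/t_0)^{k-1}\le Br^2$. ∎

We next consider chord steps taken at distance $r$ from the root, with a derivative formed at distance $t\ge r$.

**Lemma 2.3.** *There are constants $K\ge1$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $(x,t)$ be admissible, let $0<r\le\min(t,\delta)$, and assume (2.6). Suppose that*
$$\|v_0-r\phi_0\|\le\delta r,\qquad f_j=F(v_j)-r^{k+1}b,\qquad v_{j+1}=v_j-J^{-1}f_j.$$
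*Then, for $0\le j\le p$,*
$$\begin{aligned}
&\text{(a)}\quad \|v_j-r\phi_0\|\le K\delta r,\\
&\text{(b)}\quad \|f_j\|\le K\delta r(t^j+r),\\
&\text{(c)}\quad \|v_{j+1}-v_j\|\le K\delta r(t^j+r/t).
\end{aligned}\tag{2.7}$$

*Proof.* We use induction on $j$, enlarging $K$ and reducing $\delta_0$ finitely many times. Since $\hat F\phi_0=0$, we have $f_0=O(\delta r+r^2)=O(\delta r)$. So (a) and (b) hold for $j=0$.

Assume (a) and (b) for some $j$. By (a), (2.1), and (2.6),
$$P_Nf_j=r^{k+1}\big(H(v_j/r)-P_Nb\big)+O(r^{k+2})=O(\delta r^{k+1}).$$
Then (2.2) gives
$$v_{j+1}-v_j=O\big(\delta r(t^j+r)+\delta r(r/t)^k\big),$$
which implies (c). In particular the step is $O(\delta r)$, so (a) holds for $j+1$.

On the segment from $v_j$ to $v_{j+1}$ we have $F'-J=O(t)$. Therefore
$$f_{j+1}=F(v_{j+1})-F(v_j)-J(v_{j+1}-v_j)=O(t\|v_{j+1}-v_j\|),$$
and (c) yields (b) for $j+1$. ∎

In both convergence proofs, we first choose $\delta\le\delta_0$ so small that
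$$K\delta\le\hat\eta\le1/2,\qquad 1+K\delta\le2(1-K\delta)^p. \tag{2.8}$$
We then choose $\epsilon\le1/4$ so small that Lemma 2.2 applies. By (1.4) and induction, $t_{n+1}\le\epsilon t_n$ for all $n$. It suffices to prove
$$\|x_n-t_n\phi_0\|\le K\delta t_n,\qquad n\ge0. \tag{2.9}$$
Indeed, (2.9) makes $(x_n,t_n)$ admissible, shows that $x_n\to0$, and gives
$$\|x_{n+1}\|\le(1+K\delta)Ct_n^p\le2C\|x_n\|^p.$$

*Proof of Theorem 1.2.* We prove (2.9) by induction, together with
$$\|F(x_n)\|\le(B+1)t_n^2,\qquad \|y_n-x_n\|^2\le4K^2\delta^2Ct_n^3. \tag{2.10}$$
The case $n=0$ follows from Lemma 2.2 and $y_0=x_0$.

Assume these bounds for $n$, and write $t=t_n$ and $r=t_{n+1}=Ct^2$. Since $Ct\le1/4$ and $2K\delta\le1$, we have $\|y_n-x_n\|\le t/2$. So both points have norm at most $2t$. Now
$$w_n=x_n-(k+1)J_n^{-1}F(x_n)-(k+1)J_n^{-1}\big[F(y_n)-F(x_n)-J_n(y_n-x_n)\big].$$
By (2.4), and by (2.3) with $i=2$,
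$$w_n=O\big(t^2+\|y_n-x_n\|^2/t\big).$$
Hence $\|w_n\|\le K_1(C^{-1}+\delta^2)r$, with $K_1$ independent of $n$, $C$, and $\delta$.

We require in addition that $K_1\delta\le1/4$ and $K_1\epsilon\le\delta/4$. Then $\|w_n\|\le\delta r/2$. By (2.5), Lemma 2.3 applies to $v_0=w_n+r\phi$, with $v_1=y_{n+1}$ and $v_2=x_{n+1}$.

Part (a) of (2.7) gives (2.9) for $n+1$. Since $t^2\le r$, part (b) gives
$$\|F(x_{n+1})\|\le Br^2+K\delta r(t^2+r)\le(B+1)r^2.$$
Since $t\le r/t$, part (c) with $j=1$ gives
$$\|x_{n+1}-y_{n+1}\|^2\le(2K\delta r^2/t)^2=4K^2\delta^2Cr^3.$$
This closes the induction. ∎

For higher orders we replace Schröder's step by extrapolation along a curve from $x$ to the root. From now on $F\in C^{k+p+1}$. For $a\in E$ define
$$R_a(\tau)=(1-\tau)a+(1-\tau)^{k+1}(F(x)-a).$$
In the next two lemmas, the constants and the required smallness of $t$ may also depend on the constant $A$ in the hypotheses. The first uses the blowing-up device of bifurcation theory [2].

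**Lemma 2.4.** *Let $(x,t)$ be admissible with $t$ small. Suppose that $a\in X$ and $\|F(x)-a\|\le At^{k+1}$. Then there is a $C^p$ curve $\Gamma:[0,1]\to E$ such that*
$$\Gamma(0)=x,\quad \Gamma(1)=0,\quad F\circ\Gamma=R_a,\quad \Gamma^{(j)}=O(t^j)\quad(1\le j\le p).$$

*Proof.* Let $G(\sigma,u)=\sigma^{-1}P_XF(\sigma u)+\sigma^{-k-1}P_NF(\sigma u)$. The formula
$$G(\sigma,u)=\int_0^1\Big[P_XF'(\theta\sigma u)u+\frac{(1-\theta)^k}{k!}P_NF^{(k+1)}(\theta\sigma u)u^{k+1}\Big]d\theta$$
extends $G$ to a $C^p$ map near $(0,\phi_0)$, with $G_u(0,\phi_0)=L$.

By the inverse function theorem, $(\sigma,u)\mapsto(\sigma,G(\sigma,u))$ has a local inverse $(\sigma,g)\mapsto(\sigma,U(\sigma,g))$. For some $\rho>0$, the map $U$ has bounded derivatives through order $p$ on the set $|\sigma|<2\rho$, $\|g-H(\phi_0)\|<2\rho$. We take $\hat\eta$ small enough that every admissible pair satisfies
$$t\le\rho,\qquad \|G(t,x/t)-H(\phi_0)\|\le\rho,\qquad U(t,G(t,x/t))=x/t.$$
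This choice does not involve $A$.

Put $f=t^{-k-1}(F(x)-a)$ and $g(\sigma)=a/t+\sigma^kP_Xf+P_Nf$. Because $a\in X$, we have $g(t)=G(t,x/t)$. On $[0,t]$ the derivatives of $g$ are bounded and $g(\sigma)-g(t)=O(t^k)$. So for small $t$ the curve $\psi(\sigma)=\sigma U(\sigma,g(\sigma))$ is defined on $[0,t]$ and has bounded derivatives through order $p$. It satisfies $\psi(0)=0$, $\psi(t)=x$, and
$$F(\psi(\sigma))=\sigma P_Xg(\sigma)+\sigma^{k+1}P_Ng(\sigma)=\sigma a/t+\sigma^{k+1}f.$$
Take $\Gamma(\tau)=\psi(t(1-\tau))$. ∎

Each Taylor coefficient of $\Gamma$ after the linear one can be approximated with one new value of $F$. Given $a\in E$ and $1\le d\le p-1$, set $h=t^d$ and $\pi_0(\tau)\equiv x$. For $0\le j<d$ let
$$\begin{aligned}
c_{j+1}&=J^{-1}(R_a-F\circ\pi_j)[0,0,h,2h,\ldots,jh],\\
\pi_{j+1}(\tau)&=\pi_j(\tau)+c_{j+1}\prod_{i=0}^{j}(\tau-ih).
\end{aligned}\tag{2.11}$$
The brackets denote a divided difference of order $j+1$; for $j=0$ it is the derivative at $0$. Define
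$$\Pi_d(a)=\pi_d(1).$$
We have $\pi_j(0)=x$ and $(F\circ\pi_j)'(0)=J\pi_j'(0)$. Also $\pi_j(ih)=\pi_i(ih)$ for $i\le j$. So, once $F(x)$ and $J$ are known, $\Pi_d(a)$ requires only the $d-1$ values $F(\pi_j(jh))$, $1\le j<d$.

Since $X$ is unknown, we must allow $a$ to lie slightly outside it.

**Lemma 2.5.** *Let $(x,t)$ be admissible with $t$ small, and let $0\le\omega\le1$. If*
$$\|P_Na\|\le A\omega t^{k+1},\qquad \|F(x)-a\|\le A(t^{k+1}+\omega t), \tag{2.12}$$
*then $\Pi_d(a)=O(t^{d+1}+\omega t)$.*

*Proof.* Put $a^*=P_Xa$ if $\omega\le t^k$, and $a^*=P_XF(x)$ otherwise. In either case $a^*\in X$, and (2.1) and (2.12) give
$$F(x)-a^*=O(t^{k+1}),\qquad a-a^*=O(\omega t),\qquad P_N(a-a^*)=O(\omega t^{k+1}).$$
By (2.2) and (2.3), the polynomial $J^{-1}R_{a^*}$ has coefficients $O(t)$, and $J^{-1}(R_a-R_{a^*})$ has coefficients $O(\omega t)$.

Let $\Gamma$ be the curve of Lemma 2.4 for $a^*$. Let $c_j^*=\Gamma^{(j)}(0)/j!$, and let $\pi_j^*$ be the Taylor polynomial of $\Gamma$ of degree $j$ at $0$. Since $\Gamma(1)=0$, we have $\pi_d^*(1)=O(t^{d+1})$. Comparing coefficients of $\tau^{j+1}$ in $F\circ\Gamma=R_{a^*}$ gives
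$$c_{j+1}^*=\frac1{(j+1)!}J^{-1}(R_{a^*}-F\circ\pi_j^*)^{(j+1)}(0).$$

Put $\zeta=\omega+h$. We claim that the coefficients of $\pi_j-\pi_j^*$ in powers of $\tau$ are $O(t\zeta)$ for $0\le j\le d$. For $j=d$ this proves the lemma, and for $j=0$ it is trivial.

Assume the claim for some $j<d$. By the Hermite–Genocchi formula, $c_{j+1}$ is an average over $\tau\in[0,jh]$ of
$$\frac1{(j+1)!}J^{-1}(R_a-F\circ\pi_j)^{(j+1)}(\tau).$$
For such $\tau$, the term involving $R_a$ differs from the corresponding term of $c_{j+1}^*$ by $O(t\zeta)$. By the chain rule, the other term is a fixed linear combination of expressions
$$J^{-1}F^{(i)}(\pi_j(\tau))\big(\pi_j^{(l_1)}(\tau),\ldots,\pi_j^{(l_i)}(\tau)\big),\qquad 1\le i\le j+1,\quad l_1,\ldots,l_i\ge1.$$
Each of the $i$ arguments is $O(t)$, and differs by $O(t\zeta)$ from the same derivative of $\pi_j^*$ at $0$. Moreover $\pi_j(\tau)-x=O(th)$, so $\|\pi_j(\tau)\|\le2t$ for small $t$. By (2.3) for $i$ and $i+1$, each expression differs from its counterpart in $c_{j+1}^*$ by
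$$O(t^{1-i}\cdot t^{i-1}\cdot t\zeta)+O(t^{-i}\cdot th\cdot t^i)=O(t\zeta).$$
Thus $c_{j+1}-c_{j+1}^*=O(t\zeta)$, and in particular $c_{j+1}=O(t)$. The product in (2.11) differs from $\tau^{j+1}$ by a polynomial with coefficients $O(h)$. The claim follows for $j+1$. ∎

*Proof of Theorem 1.3.* We prove (2.9) by induction, together with
$$\|F(x_n)\|\le(B+1)t_n^{1+\ell/p}. \tag{2.13}$$
Lemma 2.2 gives the case $n=0$. Assume both bounds for $n$, and write $x=x_n$, $t=t_n$, and $r=Ct^p$.

We shall construct $w_n$ so that $\|w_n\|\le K_2t^p$ for small $t$. The construction uses only admissibility and (2.13), so $K_2$ and the bound on $t$ do not depend on $n$, $C$, or $\delta$. Granting this, take $\epsilon$ so small that $t_0$ meets that bound and $K_2\epsilon\le\delta/2$. Then $\|w_n\|\le\delta r/2$, and Lemma 2.3 applies to $v_0=w_n+r\phi$. It gives (2.9) for $x_{n+1}=v_\ell$. Since $t\le r^{1/p}$ and $\ell\le p$, it also gives
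$$\|F(x_{n+1})\|\le Br^2+K\delta r(t^\ell+r)\le(B+1)r^{1+\ell/p}.$$
It remains to construct $w_n$ and count the evaluations.

*The case $k=1$.* Here (2.13) says that $F(x)=O(t^2)$, so (2.12) holds with $a=0$ and $\omega=0$. We set
$$w_n=\Pi_{p-1}(0), \tag{2.14}$$
which is $O(t^p)$ by Lemma 2.5. We need $F(x)$, then $p-2$ values for (2.14), and $p$ values for the chord steps. Thus $m=2p-1$.

*The case $k\ge2$.* Now $F(x)$ may be much larger than $t^{k+1}$, and we need a vector $a$ that is close to $F(x)$ and very close to $X$. By (2.1), values of $F$ near the root lie very close to $X$. So an estimate of the root supplies a vector $a$, and Lemma 2.5 turns it into a better estimate. Each repetition raises the relative error bound to the power $k$.

With $\nu$ as in (1.7), let
$$\gamma_i=(p-1)k^{i-\nu},\qquad d_i=\lceil\gamma_i\rceil,\qquad l_i=\min(k,d_i).$$
Start from $z_0=x-(k+1)J^{-1}F(x)$. For $i=1,\ldots,\nu$, compute
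$$\begin{gathered}
\mu=t^{\gamma_{i-1}},\qquad u_0=z_{i-1},\\
u_{j+1}=u_j-(J+tI)^{-1}\big(F(u_j)-\mu F(x)\big),\qquad 0\le j<l_i,\\
a=F(u_{l_i})/\mu,\qquad z_i=\Pi_{d_i}(a).
\end{gathered}\tag{2.15}$$
Set $w_n=z_\nu$. Since $k\ge2$, (2.1) gives
$$(P_X+t^{-1}P_N)(J+tI)=\hat F+P_N+O(t).$$
The operator $\hat F+P_N$ is invertible. Hence $J+tI$ is invertible for small $t$, and
$$(J+tI)^{-1}f=O(\|f\|+t^{-1}\|P_Nf\|). \tag{2.16}$$

We show that $z_i=O(t^{1+\gamma_i})$. For $i=0$ this follows from (2.4) and (2.13), because $\gamma_0\le1/p$. Assume it for $i-1$, and put $f_j=F(u_j)-\mu F(x)$. We claim that
$$u_j=O(\mu t),\qquad f_j=O(\mu t^{j+1}),\qquad 0\le j\le l_i. \tag{2.17}$$
For $j=0$ this follows from $z_{i-1}=O(\mu t)$ and $F(x)=O(t)$. If it holds for some $j<l_i\le k$, then $P_Nf_j=O(\mu t^{k+1})$ by (2.1). So (2.16) gives
$$u_{j+1}-u_j=O(\mu t^{j+1}+\mu t^k)=O(\mu t^{j+1}).$$
In particular $u_{j+1}=O(\mu t)$. On the segment between the two points, $F'-(J+tI)=O(t)$. Therefore
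$$f_{j+1}=F(u_{j+1})-F(u_j)-(J+tI)(u_{j+1}-u_j)=O(\mu t^{j+2}),$$
which proves (2.17).

Let $\omega=\mu^k=t^{\gamma_i}$. By (2.1) and (2.17),
$$P_Na=O(\omega t^{k+1}),\qquad F(x)-a=O(t^{1+l_i})=O(t^{k+1}+\omega t).$$
Lemma 2.5 gives $z_i=O(t^{d_i+1}+\omega t)=O(t^{1+\gamma_i})$. For $i=\nu$ this is $w_n=O(t^p)$.

Stage $i$ uses $l_i+1$ values of $F$ to find $a$, and $d_i-1$ to find $z_i$. Adding $F(x)$ and the chord step in (1.6), we get
$$m=2+\sum_{i=1}^{\nu}(d_i+l_i). \tag{2.18}$$
The second bound in (1.7) follows from $d_i\le\gamma_i+1$, $l_i\le k$, and $\sum_i\gamma_i\le k(p-1)/(k-1)$. For the first, note that $\min(k,\gamma)\le(1-2/k)\gamma+2$ for $\gamma\ge0$. Hence
$$d_i+l_i\le\gamma_i+\min(k,\gamma_i)+2\le2(\gamma_i-\gamma_{i-1})+4.$$
Summing gives $m\le2p+4\nu$. ∎

## 3. Examples and Efficiency

Our first example shows why the $X$-component must be controlled. Let $F(u,v)=(u^2+uv,\,v)$ on $\mathbb R^2$. Then $k=1$, $N$ is the $u$-axis, and $X$ is the $v$-axis. Schröder's step sends $(u,v)$ to
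$$\Big(\frac{uv}{2u+v},\,-v\Big).$$
For $|v|\ll|u|$, an error $v$ in $X$ produces an error of about $v/2$ in $N$. So the term $\|F(x)\|$ cannot be dropped from (2.4), even for the $N$-component. The two chord steps in (1.5) make this term $O(t^2)$.

The second example is built in response to the method's queries, by the resisting-oracle technique of Nemirovsky and Yudin [15].

*Proof of Theorem 1.4.* Let $\beta=\epsilon^2/2$. Given orthonormal vectors $e_1,e_2,\ldots$ in $\ell^2$ and indices $1\le i(j)\le j$, write $v_j=\langle v,e_j\rangle$ and define
$$F(u,v)=(u^{k+1},g(v)),\qquad g(v)=v-\beta e_1-\sum_{j\ge1}v_{i(j)}v_je_{j+1}. \tag{3.1}$$
The sum comes from a bilinear map of norm at most one.

Let $\kappa_1=1$ and $\kappa_{j+1}=\kappa_j+\kappa_{i(j)}$. Then $v^*=\sum_j\beta^{\kappa_j}e_j$ is a zero of $g$. Since $\kappa_j\ge j$, we have $\|v^*\|\le2\beta=\epsilon^2$, and so $\|g'(v^*)-I\|\le1/2$. Thus (R) holds at $x^*=(0,v^*)$, with $N=\mathbb R\times\{0\}$, $X=\{0\}\times\ell^2$, and $\phi_0=(1,0)$. The uniform bounds in the theorem follow, and $x_{-1}=(\epsilon,0)$ lies in $W(\epsilon)$.

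We choose $e_j$ and $i(j)$ while the method runs. Fix $e_1$, and number the evaluations of both kinds $1,2,\ldots$. When evaluation $j$ is requested, choose $e_{j+1}$ orthogonal to $e_1,\ldots,e_j$, and to the $\ell^2$-components of the first $j$ query points and of all iterates produced so far. Let $i(j)$ be one more than the number assigned to the last derivative evaluation before $j$, or $1$ if there is none.

At query point $j$ we then have $v_l=0$ for every $l>j$. So the terms with index $l>j$ in (3.1) vanish there. If query $j$ asks for the derivative, then also $i(l)>j$ for every $l>j$. Both factors of each such term vanish, and so does its derivative. In either case the answer depends only on choices already made, and it agrees with the final map $F$.

Suppose that $x_n$ is produced after $j$ evaluations. Its $\ell^2$-component is orthogonal to $e_{j+2}$, so
$$\|x_n-x^*\|\ge\beta^{\kappa_{j+2}}.$$
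Split the evaluations $1,\ldots,j+1$ into runs by cutting after each derivative evaluation. The index $i(\cdot)$ equals the first index of the run throughout that run. Hence a run containing $l$ function evaluations multiplies $\kappa$ by at most $l+2$.

There are at most $n+n_0+1$ runs, and at most $m(n+n_0+1)$ function evaluations in all. After adding empty runs if necessary, the inequality of arithmetic and geometric means gives $\kappa_{j+2}\le(m+2)^{n+n_0+1}$. Take $c=\beta^{(m+2)^{n_0+1}}$. ∎

We turn to costs. Table 1 lists the counts $2p-1$ and (2.18). For $p=2$, Theorem 1.2 is the cheaper scheme.

**Table 1.** *Function evaluations per step, with one derivative evaluation.*

| q-order $p$ | 2 (Theorem 1.2) | 3 | 5 | 9 | 17 |
|---|---|---|---|---|---|
| $k=1$ | 2 | 5 | 9 | 17 | 33 |
| $k=2$ | 2 | 10 | 18 | 30 | 50 |
| $k=4$ | 2 | 8 | 14 | 22 | 36 |

In [8], superlinear schemes are compared by the logarithm of the order per derivative evaluation. By that measure, Theorem 1.2 improves on Theorem 1.1 by a factor greater than $1.44$ for $k=1$, and greater than $2$ for $k>1$.

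Following Brent [1], one may instead count a derivative evaluation as $M$ function evaluations, and define the efficiency as $\log p/(M+m)$. For Theorem 1.1 this is less than $0.49/M$. For $F\in C^\infty$, Theorem 1.3 with $p=\lceil M/\log M\rceil$ has $m=o(M)$, uniformly in $k$. Its efficiency is therefore
$$(1+o(1))\frac{\log M}{M},\qquad M\to\infty.$$
By Theorem 1.4, the worst-case efficiency of any method considered there is at most $\sup_m\log(m+2)/(M+m)$. Treating $m\le M\log M$ and $m>M\log M$ separately shows that this is also at most $(1+o(1))\log M/M$. In this sense the efficiency is asymptotically optimal. To leading order it equals that of the Shamanskii method at a nonsingular root.

All of these results assume exact arithmetic, and we report no numerical experiments. The divided differences in (2.11) call for extended precision when $d>1$; the scheme (1.5) does not use them. We have not determined the least possible $m$ for a given order. The obstruction in (3.1) lies in the nonsingular block, so it does not decide whether the leading factors $2$ and $k/(k-1)$ in Theorem 1.3 can be reduced to $1$.
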